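\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\J}{\mathbf{J}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\vb}{\mathbf{b}}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\vh}{\mathbf{h}}
\newcommand{\vk}{\mathbf{k}}
\newcommand{\vn}{\mathbf{n}}
\newcommand{\vs}{\mathbf{s}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\VLB}{\mathcal{L}_{\mathrm{VLB}}}
\newcommand{\pd}{p_{\mathrm{data}}}
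\newcommand{\qd}{q_{\mathrm{data}}}
\newcommand{\pn}{p_{\mathrm{noise}}}

\begin{document}
\title{Recoverability for Riemannian AmbientFlow:\\ A Short Proof with the Optimal Constant}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Riemannian AmbientFlow, due to Diepeveen and Leong, fits a generative model and a data manifold to noisy linear measurements. Its main guarantee bounds the Wasserstein distance between the learned and true distributions by $2\omega(1+\|\A\|/\sqrt{1-\delta})$, where $\A$ is the forward operator, $\delta$ its restricted isometry constant on the manifold, and $\omega$ the geometric tolerance. We give a short, self-contained proof. We couple the two distributions along the null space of $\A$ and bound the cost of this coupling through a single angle. Under the same hypotheses, this yields the smaller bound $2\omega\|\A\|/\sqrt{1-\delta}$, which a Gaussian example in the plane shows to be optimal.
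\end{abstract}

\section{Introduction}

Measurements of the form $\Y=\A\X+\vn$ do not change when the signal $\X$ moves along the null space of $\A$. A generative model trained on them can therefore be accurate only if some prior structure limits such motion. In AmbientFlow \cite{kelkar} this structure is sparsity. In Riemannian AmbientFlow \cite{DL} it is proximity to a manifold that is learned along with the model.

The main result of Diepeveen and Leong is their recoverability theorem \cite[Thm.~3]{DL}. It states that, under hypotheses recalled below, a minimizer of their training problem satisfies
\begin{equation}\label{eq:original}
W_1(p_{\hat\theta},\pd)\le 2\omega(1+\kappa),\qquad \kappa:=\frac{\|\A\|}{\sqrt{1-\delta}}.
\end{equation}
Their proof starts from an arbitrary coupling and follows the error through a chain of estimates: from the signals to their projections onto the manifold, then to the measurements of those projections, and then to the measurements of the signals. This leaves a second transport problem in measurement space, for which they refer to \cite{kelkar}. Since the null space is the only source of ambiguity, it is natural to ask:

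\begin{center}
\textit{Can recoverability be read off directly from the position of the manifold\\ relative to the null space?}
\end{center}

We show that it can, and that the direct route gives a better result.
\begin{enumerate}
\item We prove the recoverability theorem with $\kappa$ in place of $1+\kappa$ (Theorem~\ref{thm:main}). One inequality about two vectors in a plane (Lemma~\ref{lem:angle}) replaces the chain of estimates, and no second transport problem arises. Beyond elementary probability, we use only that a characteristic function determines its distribution.
\item We show that the new constant cannot be lowered (Proposition~\ref{prop:sharp}). This is a complement and plays no role in the proof of the theorem.
\end{enumerate}

\subsection{Related Work}

\paragraph{Recovery of Distributions}
The only earlier proof of \eqref{eq:original} that we know is the one in \cite{DL}, which adapts the argument of Kelkar, Deshpande, Banerjee and Anastasio for sparse signals \cite[Thm.~3.2]{kelkar}. We keep their starting point, namely that a minimizer reproduces the law of the measurements. We verify it by combining the unbiasedness of importance weights, as used in \cite{burda}, with the textbook proof of Gibbs' inequality. Cancelling the noise through characteristic functions is classical, and is used in this setting in \cite{bora} and \cite[Lem.~3.1]{kelkar}. Our coupling is the standard gluing construction \cite[Ch.~1]{villani}, written out for densities.

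\paragraph{Null Spaces and Angles}
Lemma~\ref{lem:angle} is a null space property in the sense of Cohen, Dahmen and DeVore \cite{CDD}. Bourrier et al.\ \cite{bourrier} extended that notion to arbitrary model sets and related it to restricted isometries. Constants of the same form as in \eqref{eq:original} appear there and in \cite[Thm.~3.5]{CDMS} for the recovery of individual signals. For \emph{linear} models in Hilbert space, it is well known that the additive $1$ in such constants can be removed; see Xu and Zikatanov \cite{XZ}, Adcock, Hansen and Poon \cite{AHP}, and Binev et al.\ \cite{binev}. The idea of our lemma comes from this literature: it is the one-dimensional case of the identity $\mu=\beta^{-1}$ in \cite[Sec.~1.3]{binev}. Our contribution is to apply it secant by secant to a coupling along the null space.

\section{Preliminaries}

We recall the setting of \cite{DL}. Vector norms are Euclidean and $\|\A\|$ is the operator norm. The distance $W_1(p,p')$ is the infimum of $\E\|\X-\X'\|$ over all pairs of random vectors with $\X\sim p$ and $\X'\sim p'$.

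\subsection{Flows and Riemannian Autoencoders}

A \emph{flow} $\varphi_\theta$ is a smooth diffeomorphism of $\R^d$ with constant Jacobian determinant. We write $p_\theta$ for the density of $\varphi_\theta^{-1}(\mathbf Z)$, where $\mathbf Z\sim\mathcal N(\mathbf 0,\I)$.

A second flow $\varphi_\zeta$ defines a Riemannian Autoencoder (RAE). Let $\J$ be the Jacobian of $\varphi_\zeta^{-1}$ at $\mathbf 0$, and let the columns of $\mathbf U$ be $r$ leading orthonormal eigenvectors of $\J\J^\top$. Here $r\in\{1,\dots,d-1\}$ is the least number for which the discarded eigenvalues make up at most a prescribed fraction $\varepsilon$ of the trace. The encoder and decoder are
\[
E_\zeta(\x):=\mathbf U^\top\J\,\varphi_\zeta(\x),\qquad D_\zeta(\z):=\varphi_\zeta^{-1}(\J^{-1}\mathbf U\z).
\]
Set $P_\zeta:=D_\zeta\circ E_\zeta$ and $\M_\zeta:=\operatorname{range}(D_\zeta)$. For the theorem we need only that $P_\zeta$ maps continuously into $\M_\zeta$ and that $\M_\zeta$ has at least two points, which holds because $D_\zeta$ is injective.

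\subsection{Riemannian AmbientFlow}

Let $\A\in\R^{m\times d}$, and let $\qd$ be the density of $\A\X+\vn$ for independent $\X\sim\pd$ and $\vn\sim\pn$. The model $p_\theta$ has measurement density and exact posterior
\[
q_\theta(\y):=\int p_\theta(\x)\,\pn(\y-\A\x)\,\mathrm d\x,
\qquad
p_\theta(\x\mid\y):=\frac{p_\theta(\x)\,\pn(\y-\A\x)}{q_\theta(\y)}.
\]
Given a posterior model $p_\eta$, draw $\Y\sim\qd$ and then $\X^1,\dots,\X^M$ independently from $p_\eta(\cdot\mid\Y)$. The variational lower bound is
\[
\VLB(\theta,\eta):=\E\log S_{\theta,\eta},
\qquad
S_{\theta,\eta}:=\frac1M\sum_{i=1}^M\frac{p_\theta(\X^i)\,\pn(\Y-\A\X^i)}{p_\eta(\X^i\mid\Y)},
\]
and the training problem with tolerance $\omega>0$ is
\begin{equation}\label{eq:problem}
\begin{aligned}
\inf_{\theta,\eta,\zeta}\quad&-\VLB(\theta,\eta)\\
\text{s.t.}\quad&\E_{\X\sim p_\theta}\Bigl[\|P_\zeta(\X)-\X\|+\|(\varphi_\zeta\circ\varphi_\theta^{-1})(\X)-\X\|\Bigr]\le\omega.
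\end{aligned}
\end{equation}
A minimizer is understood to attain a finite value. This convention is implicit in \cite{DL}, where equality of distributions is deduced from equality of objective values.

\section{Recoverability}

We first turn the measurement condition into a statement about the null space, and then prove the theorem.

\subsection{The Angle Between Secants and the Null Space}

A \emph{secant} of a set $\M\subset\R^d$ is a difference of two of its points.

\begin{definition}[Restricted isometry property]
The matrix $\A$ has the RIP on $\M$ with constant $\delta\in(0,1)$ if every secant $\vs$ of $\M$ satisfies
\[
(1-\delta)\|\vs\|^2\le\|\A\vs\|^2\le(1+\delta)\|\vs\|^2 .
\]
\end{definition}

The lower bound keeps secants at an angle from null vectors. Angles are symmetric, so it also keeps null vectors at an angle from secants.

\begin{lemma}[Null vectors are far from secants]\label{lem:angle}
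Let $\A$ have the RIP with constant $\delta$ on a set $\M$ with at least two points, and let $\kappa=\|\A\|/\sqrt{1-\delta}$.

Then, for every $\vh\in\ker\A$ and every secant $\vs$ of $\M$,
\[
\|\vh\|\le\kappa\,\|\vh-\vs\|.
\]
\end{lemma}

\begin{proof}
The RIP for any nonzero secant gives $\kappa\ge1$, so the claim holds if $\vs$ or $\vh$ is zero. Otherwise, let $\alpha\in[0,\pi]$ be the angle between them. Since $\A$ annihilates the component of $\vs$ along $\vh$,
\[
\sqrt{1-\delta}\,\|\vs\|\le\|\A\vs\|\le\|\A\|\,\|\vs\|\sin\alpha,
\]
and so $\sin\alpha\ge1/\kappa$. The distance from $\vh$ to the line $\R\vs$ is $\|\vh\|\sin\alpha$, whence $\|\vh-\vs\|\ge\|\vh\|/\kappa$.
\end{proof}

\subsection{Transport Along the Null Space}

The hypotheses of the following result are those of \cite[Thm.~3]{DL}.

\begin{theorem}[Recoverability]\label{thm:main}
Let $(\hat\theta,\hat\eta,\hat\zeta)$ minimize \eqref{eq:problem}, and suppose that:
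\begin{itemize}
\item $\A$ has the RIP on $\M_{\hat\zeta}$ with constant $\delta\in(0,1)$.
\item Some feasible triple $(\theta_*,\eta_*,\hat\zeta)$ has $p_{\theta_*}=\pd$ and $p_{\eta_*}(\cdot\mid\Y)=p_{\theta_*}(\cdot\mid\Y)$.
\item The characteristic function $\chi_{\vn}$ of the noise has full support, i.e., it is nonzero on a dense subset of $\R^m$.
\end{itemize}
Then,
\begin{equation}\label{eq:main}
W_1(p_{\hat\theta},\pd)\le2\omega\kappa=\frac{2\omega\|\A\|}{\sqrt{1-\delta}}.
\end{equation}
In particular, \eqref{eq:original} holds.
\end{theorem}

\begin{proof}
\emph{The measurement laws agree.} Put $R:=S_{\hat\theta,\hat\eta}/\qd(\Y)$. With the exact posterior, every summand of $S_{\theta_*,\eta_*}$ equals $\qd(\Y)$, so optimality gives $\E\log R\ge0$. Integrating out the $\X^i$ gives
\begin{equation}\label{eq:weights}
\E[R\mid\Y]\le\frac{q_{\hat\theta}(\Y)}{\qd(\Y)},\qquad\text{and hence}\qquad \E R\le1.
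\end{equation}
Thus $\E[R-1-\log R]\le0$. As $t-1-\log t>0$ for $t\ne1$, we get $R=1$ almost surely. Now \eqref{eq:weights} says that $\qd\le q_{\hat\theta}$ almost everywhere. Both integrate to one, so they are equal.

\emph{The coupling.} In terms of the characteristic functions $\chi_{\hat\theta}$ of $p_{\hat\theta}$ and $\chi_{\mathrm{data}}$ of $\pd$, this equality reads
\[
\chi_{\hat\theta}(\A^\top\xi)\,\chi_{\vn}(\xi)=\chi_{\mathrm{data}}(\A^\top\xi)\,\chi_{\vn}(\xi),\qquad\xi\in\R^m.
\]
Cancelling $\chi_{\vn}$ on a dense set and using continuity, we find that $\chi_{\hat\theta}=\chi_{\mathrm{data}}$ on $\operatorname{range}(\A^\top)=(\ker\A)^\perp$. So $p_{\hat\theta}$ and $\pd$ have the same marginal density $\rho$ on $(\ker\A)^\perp$. If $\ker\A=\{\mathbf 0\}$, we are done. Otherwise, draw $\vu\sim\rho$, and then draw $\vv,\vv'\in\ker\A$ from the conditional densities $p_{\hat\theta}(\vu+\cdot)/\rho(\vu)$ and $\pd(\vu+\cdot)/\rho(\vu)$. This gives
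\[
\X:=\vu+\vv\sim p_{\hat\theta},\qquad \X':=\vu+\vv'\sim\pd,\qquad \X-\X'\in\ker\A.
\]

\emph{Its cost.} Apply Lemma~\ref{lem:angle} to $\vh=\X-\X'$ and $\vs=P_{\hat\zeta}(\X)-P_{\hat\zeta}(\X')$:
\[
\E\|\X-\X'\|\le\kappa\,\E\bigl\|\bigl(\X-P_{\hat\zeta}(\X)\bigr)-\bigl(\X'-P_{\hat\zeta}(\X')\bigr)\bigr\|\le2\omega\kappa .
\]
The last step is the triangle inequality together with the feasibility of $(\hat\theta,\hat\eta,\hat\zeta)$ and $(\theta_*,\eta_*,\hat\zeta)$.
\end{proof}

The first two paragraphs of the proof supply what \cite{DL} states without proof or takes from \cite{kelkar}. All of the estimates carried out in the proof in \cite{DL} are replaced by Lemma~\ref{lem:angle} and the last display. The saving comes from comparing $\X-\X'$ with the projection errors directly. The original argument first bounds the length of the secant $\vs$ by these errors and then pays for them again to return to $\X-\X'$, which is the source of the additive $1$ in \eqref{eq:original}.

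\section{Optimality of the Constant}

The proof ignores the upper RIP bound, the second term of the constraint, and the specific form of the RAE. One might hope to improve \eqref{eq:main} by using them. The next result, proved in Appendix~\ref{app:sharp}, rules this out for constants that depend only on $\|\A\|$ and $\delta$.

\begin{proposition}[Sharpness]\label{prop:sharp}
Let $\delta\in(0,1)$, $\varepsilon\in(0,1]$, $\kappa\ge1$ and $c<2\kappa$.

Then, there is an instance of \eqref{eq:problem} with $d=2$, $m=1$, affine flows, Gaussian noise and $\|\A\|=\kappa\sqrt{1-\delta}$, and a minimizer satisfying the hypotheses of Theorem~\ref{thm:main}, such that $W_1(p_{\hat\theta},\pd)>c\,\omega$.
\end{proposition}

\section{Conclusion}

The recoverability theorem separates into a statistical and a geometric part.

\paragraph{The Role of the Measurements}
Exact training determines the marginal of the data on $(\ker\A)^\perp$. The remaining error can therefore be removed by transporting mass parallel to $\ker\A$.

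\paragraph{The Role of the Manifold}
The RIP keeps every secant at an angle of at least $\arcsin(1/\kappa)$ from the null space. Such a transport then costs at most $\kappa$ times the sum of the two expected projection errors, and no smaller factor works in general. As in \cite{DL}, it remains an assumption that the true distribution is feasible for the learned RAE.

\appendix

\section{Proof of Proposition~\ref{prop:sharp}}\label{app:sharp}

We place two thin Gaussians on opposite sides of a line, separated by a null vector. This follows the lower bound for individual signals in \cite[Thm.~2.8]{binev}. A small rotation takes care of the second term of the constraint.

\begin{proof}
Choose $\alpha\in(0,\pi/2]$ with $\sin\alpha=1/\kappa$, let the noise be standard Gaussian, and set
\[
\vk:=(\cos\alpha,\sin\alpha)^\top,\qquad \A:=\kappa\sqrt{1-\delta}\,(\sin\alpha,\,-\cos\alpha).
\]
Then $\A\vk=0$ and $\A\ve_1=\sqrt{1-\delta}$. Fix $0<\tau<\sqrt\varepsilon$, and put $\J:=\operatorname{diag}(1,\tau)$ and $\omega:=1/\kappa+2\tau$. Let $\Q_t$ denote rotation by the angle $t$. For small $t>0$, set $\vb:=t^{-1}\Q_{\pi/2}\J^{-1}\vk$ and
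\[
\varphi_\zeta^{-1}(\z):=\vb+\J\z,\qquad \varphi_{\theta_\pm}^{-1}(\z):=\vb\pm\vk+\J\Q_{\pm t}\z .
\]
Thus $p_{\theta_\pm}=\mathcal N(\vb\pm\vk,\J^2)$. The RAE has $r=1$, and $P_\zeta$ is the orthogonal projection onto $\M_\zeta=\vb+\R\ve_1$. On this line $\A$ has the RIP with constant $\delta$.

We check that both $\theta_+$ and $\theta_-$ are feasible with $\zeta$. For $\X\sim p_{\theta_\pm}$ and a standard normal variable $Z$,
\[
\E\|P_\zeta(\X)-\X\|=\E|\sin\alpha+\tau Z|\le1/\kappa+\tau .
\]
For the second term of the constraint, write
\[
(\varphi_\zeta\circ\varphi_{\theta_\pm}^{-1})(\X)-\X=\bigl[(\Q_{\pm t}-\I)\vb\pm\J^{-1}\vk\bigr]+(\Q_{\pm t}-\I)(\X-\vb).
\]
As $t\to0$ we have $(\Q_{\pm t}-\I)/t\to\pm\Q_{\pi/2}$. Since $\Q_{\pi/2}^2=-\I$, the bracket tends to zero. The last term has expected norm at most $t\,\E\|\X-\vb\|$, and the law of $\X-\vb$ does not depend on $t$. For small $t$ the whole expression therefore has expected norm at most $\tau$, which proves feasibility.

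Take $\pd:=p_{\theta_-}$, and optimize over affine flows and over Gaussian posteriors with affine mean and constant covariance. This class contains the exact posteriors $p_{\eta_\pm}$ of $p_{\theta_\pm}$. Since $\A\vk=0$, we have $q_{\theta_+}=q_{\theta_-}=\qd$, so both pairs $(\theta_\pm,\eta_\pm)$ attain the finite value $\E\log\qd(\Y)$. No pair does better: the bound $\E R\le1$ in \eqref{eq:weights} holds for arbitrary parameters and implies $\E\log R\le0$.

Hence $(\theta_+,\eta_+,\zeta)$ is a minimizer that satisfies the hypotheses of Theorem~\ref{thm:main}, with $(\theta_*,\eta_*)=(\theta_-,\eta_-)$. The means of $p_{\theta_+}$ and $\pd$ are at distance $2$, so
\[
\frac{W_1(p_{\theta_+},\pd)}{\omega}\ge\frac{2}{1/\kappa+2\tau},
\]
which exceeds $c$ if $\tau$ was chosen small enough.
\end{proof}

\end{document}
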